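\documentclass[10pt,a4paper,DIV=10]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Infinite Tuple-Independent Databases\\ from the Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic database (PDB) is a probability space of finite database
instances. Grohe and Lindner proved that, over an arbitrary universe, numbers
$p_f\in[0,1]$ are the fact probabilities of a tuple-independent PDB if and only
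if their sum is finite.

We give a short, self-contained proof of this theorem. If the sum is finite and
all $p_f$ are below $1$, we draw a monomial in the $p_f$ with probability
proportional to its value and return the facts that occur in it. The geometric
series shows that this is a probability distribution, and one factorization
yields both the marginals and the independence. Facts of probability $1$ are
added afterwards. The converse follows by adding up the probabilities of
disjoint events. The proof uses no infinite products, no infinite product
measure, and neither Borel--Cantelli lemma. The corresponding criterion for
block-independent-disjoint PDBs follows in a few more lines.
\end{abstract}

\section{Introduction}

Probabilistic databases (PDBs) describe uncertain data by a probability
distribution on database instances~\cite{Suciu}. In the basic model, that of
\emph{tuple-independent} PDBs, every fact $f$ is present with a given
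probability $p_f$, independently of the others. With finitely many facts, any
choice of the $p_f$ is possible. Under an open-world assumption over a domain
such as the integers or the strings, however, infinitely many facts may have
positive probability, while each instance still has to be finite.

Grohe and Lindner determined when these two requirements are compatible. The
main theorem of their paper~\cite[Theorem~4.8]{GL19} says that a
tuple-independent PDB with prescribed fact probabilities $p_f\in[0,1]$ exists
exactly if $\sum_f p_f<\infty$. Their open-world completions of PDBs are built
on this result.

In this paper, we give a simpler proof. The idea is to let a fact occur several
times, and to forget the repetitions at the end. Suppose that the $p_f$ are
summable and below $1$. Give a finite multiset of facts the product of their
probabilities as its weight, and let $Z(F)$ be the total weight of the multisets
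over a set $F$ of facts. Then $Z$ turns disjoint unions into products, so a
multiset drawn in proportion to its weight avoids $F$ with probability
\[
  \frac{Z(\text{all facts outside }F)}{Z(\text{all facts})}=\frac1{Z(F)}\,.
\]
The right-hand side is multiplicative in $F$, which is tuple-independence, and
it equals $1-p_f$ for $F=\{f\}$. It only remains to check that $Z$ is finite,
and a geometric series does that.

Section~\ref{sec:pre} recalls the definitions. We carry out the construction in
Section~\ref{sec:con} and prove the converse in Section~\ref{sec:nec}. Together
they give the theorem in its original generality (Theorem~\ref{thm:ti}): the
universe may be uncountable, probabilities $0$ and $1$ are allowed, and
independence refers to disjoint \emph{sets} of facts. In
Section~\ref{sec:bid}, we deduce the criterion for block-independent-disjoint
PDBs~\cite[Theorem~4.15]{GL19}.

\subsection*{Related Work}

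The original proof~\cite{GL19} defines the probability of an instance by an
infinite product. Following R\'enyi~\cite{Renyi}, it shows that these
probabilities add up to $1$ by an infinite distributive law and a cancellation
of signed terms. A second calculation gives the independence of single facts,
and a further lemma passes to sets of facts. Necessity is taken from the second
Borel--Cantelli lemma.

The shortest earlier proof that we know is the one suggested by the general
theory and used, for countable sets of facts, in the journal
version~\cite[Theorem~4.4]{GL22}. One forms the product of infinitely many coin
tosses and applies the two Borel--Cantelli lemmas to decide whether the outcome
is finite. That argument is brief because it imports these three results. In
particular, the existence of infinitely many independent events is supplied by
a measure extension theorem on an uncountable space. Our proof is about as
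brief, imports none of the three, and constructs only discrete distributions.
It also treats sets of facts directly.

The ingredients of our proof are classical. The factorization of $Z$ is the one
behind Euler's product formula. Its probabilistic form is the independence of
the prime divisors of a zeta-distributed integer, see Golomb~\cite{Golomb} and
Lin and Hu~\cite{LinHu}; this is the model for our construction
(Example~\ref{ex:zeta}). Multisets drawn in proportion to a multiplicative
weight are also familiar from random partitions~\cite{Fristedt} and Boltzmann
sampling~\cite{FFP}. For the converse we use the standard decomposition of a
union according to the first event that occurs. Our contribution is the
arrangement of these ideas into a short proof of the full theorem.

Forgetting repetitions is also used in sampling. A Poisson number of draws with
intensities $-\log(1-p_f)$ produces independent inclusions; for recent uses, see
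Peyen~\cite{Peyen} and Liu, Zhang and Li~\cite{LZL}. This too can be turned into
an existence proof, if one transforms the probabilities, checks that the
transformed series converges, and sums the exponential series. Monomials let us
use the $p_f$ as they are given. Exact sampling of almost surely finite
sequences of independent events is studied by Bogachev, Nuermaimaiti and
Voss~\cite{BNV}. We make no algorithmic claims here.

\section{Preliminaries}\label{sec:pre}

\subsection{Sums and Events}

A sum of non-negative numbers over an arbitrary index set is the supremum of its
finite subsums. Such sums may be regrouped and multiplied out freely. If a sum
is finite, then only countably many of its terms are non-zero. If it is
infinite, then so is some countable subsum. Hence $\sum_f p_f<\infty$ is
equivalent to the convergence condition of~\cite{GL19}, which asks that all
countable subsums be finite.

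Events are \emph{independent} if the probability of the intersection of any
finitely many of them is the product of their probabilities. Independence is
preserved when some of the events are replaced by their complements.

\subsection{Probabilistic Databases}

Fix a schema and a universe of any cardinality, and let $\Phi$ be the set of all
facts over them. As in~\cite{GL19}, $\Phi$ carries a $\sigma$-algebra of
\emph{measurable} sets that includes all singletons. We use nothing else about
$\Phi$, so it may be any set with such a $\sigma$-algebra. An \emph{instance} is
a finite subset of $\Phi$.

\begin{definition}[{\cite[Definitions 3.1 and 4.1]{GL19}}]
A \emph{PDB} is a probability space $(\Omega,\mathfrak A,P)$ whose outcomes are
instances and in which
\[
  \E_F\coloneqq\{D\in\Omega\colon D\cap F\neq\emptyset\}
\]
is an event for each measurable $F\subseteq\Phi$. It is \emph{tuple-independent}
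if $\E_{F_1},\dots,\E_{F_k}$ are independent whenever $F_1,\dots,F_k$ are
measurable and pairwise disjoint.
\end{definition}

We write $\E_f$ for $\E_{\{f\}}$, and $\N_F\coloneqq\Omega-\E_F$ for the event
that the instance avoids $F$. We put $q(F)\coloneqq P(\N_F)$.

\section{Existence of Tuple-Independent Databases}\label{sec:ti}

Call $q$ \emph{multiplicative} if $q(F\cup G)=q(F)\,q(G)$ for all disjoint
measurable $F$ and $G$.

\begin{lemma}\label{lem:mult}
A PDB for which $q$ is multiplicative is tuple-independent.
\end{lemma}

\begin{proof}
For pairwise disjoint measurable $F_1,\dots,F_k$ we have
$P(\bigcap_i\N_{F_i})=q(\bigcup_iF_i)=\prod_iq(F_i)$. So the events $\N_{F_i}$
are independent, and so are their complements.
\end{proof}

\subsection{Construction by Random Monomials}\label{sec:con}

\begin{proposition}\label{pro:con}
Let $p_f\in[0,1]$ for $f\in\Phi$, and suppose that $\sum_fp_f<\infty$. Then
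there is a tuple-independent PDB with $P(\E_f)=p_f$ for all $f$. It is
concentrated on countably many instances, and every set of instances is an
event.
\end{proposition}

\begin{proof}
Assume first that $p_f<1$ for all $f$. A \emph{monomial} is a finite multiset
$m$ of facts. Its \emph{weight} $w(m)$ is the product of the numbers $p_f$ over
its elements, taken with multiplicity; the empty monomial has weight $1$. For
$F\subseteq\Phi$, let $Z(F)\in[1,\infty]$ be the total weight of the monomials
\emph{over} $F$, that is, with all elements in $F$.

If $F$ and $G$ are disjoint, a monomial over $F\cup G$ splits uniquely into one
over $F$ and one over $G$, and the weights multiply. The monomials over $\{f\}$
have weights $1,p_f,p_f^2,\dots$. Therefore
\begin{equation}\label{eq:Z}
  Z(F\cup G)=Z(F)\,Z(G)
  \qquad\text{and}\qquad
  Z(\{f\})=\frac1{1-p_f}\,.
\end{equation}

Choose a finite $H\subseteq\Phi$ with $s\coloneqq\sum_{f\notin H}p_f<1$.
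Multiplying out $s^n$ produces each monomial of size $n$ over $\Phi-H$ at least
once. Thus $Z(\Phi-H)\le\sum_{n\ge0}s^n<\infty$. Since $H$ is finite,
\eqref{eq:Z} gives $Z(\Phi)<\infty$.

We can therefore draw a monomial $m$ from the discrete distribution
$w(m)/Z(\Phi)$. Let the instance $D$ be the set of its elements. Then $D$ avoids
$F$ exactly if $m$ is a monomial over $\Phi-F$, so
\begin{equation}\label{eq:q}
  q(F)=\frac{Z(\Phi-F)}{Z(\Phi)}=\frac1{Z(F)}\,.
\end{equation}
By \eqref{eq:Z}, $q$ is multiplicative and $q(\{f\})=1-p_f$. By
Lemma~\ref{lem:mult}, the distribution of $D$ is the required PDB.

In general, the set $C\coloneqq\{f\colon p_f=1\}$ is finite. Run the
construction with $p_f$ replaced by $0$ for $f\in C$, and add $C$ to $D$. This
sets $q(F)$ to $0$ if $F$ meets $C$ and leaves it unchanged otherwise. So $q$
remains multiplicative, and $q(\{f\})=1-p_f$ for all $f$.
\end{proof}

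\begin{example}\label{ex:zeta}
Give the fact $R(\ell)$ probability $\ell^{-2}$ for every prime $\ell$, and all
other facts probability $0$. The monomials of positive weight correspond to the
positive integers $n$, the weight of $n$ is $n^{-2}$, and $Z(\Phi)=\pi^2/6$. The
construction draws $n$ with probability $6/(\pi^2n^2)$ and stores its prime
divisors in $R$. This is the zeta distribution of~\cite{Golomb,LinHu}.
\end{example}

\begin{remark}
If all $p_f$ are below $1$, then \eqref{eq:q} shows that the empty instance has
probability $1/Z(\Phi)>0$. This and Proposition~\ref{pro:con} are the properties
of the construction on which the completion theorem~\cite[Theorem~5.5]{GL19}
relies.
\end{remark}

\subsection{Necessity of Convergence}\label{sec:nec}

The next lemma applies to arbitrary PDBs, including uncountable ones. It
contains Lemmas~4.6 and~4.14 of~\cite{GL19}.

\begin{lemma}\label{lem:nec}
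Let $F_1,F_2,\dots$ be pairwise disjoint measurable sets of facts. In every PDB
in which the events $\E_{F_i}$ are independent, $\sum_iP(\E_{F_i})<\infty$.
\end{lemma}

\begin{proof}
Let $T_n\coloneqq\bigcup_{i\ge n}F_i$. Every instance is finite and thus avoids
some $T_n$. So the countably many events $\N_{T_n}$ cover $\Omega$, and we can
fix $n$ with $q(T_n)>0$. For $i\ge n$, consider the event that the instance
meets $F_i$ but none of $F_n,\dots,F_{i-1}$. These events are pairwise disjoint,
so by independence
\[
  1\;\ge\;\sum_{i\ge n}P(\E_{F_i})\;q(F_n\cup\dots\cup F_{i-1})
   \;\ge\;q(T_n)\sum_{i\ge n}P(\E_{F_i})\,.\qedhere
\]
\end{proof}

The two directions combine to give the main theorem.

\begin{theorem}[{Grohe and Lindner \cite[Theorem~4.8]{GL19}}]\label{thm:ti}
Numbers $p_f\in[0,1]$, $f\in\Phi$, are the fact probabilities $P(\E_f)$ of some
tuple-independent PDB if and only if $\sum_fp_f<\infty$.
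\end{theorem}

\begin{proof}
If the sum is finite, apply Proposition~\ref{pro:con}. If it is infinite, there
are distinct facts $f_1,f_2,\dots$ with $\sum_ip_{f_i}=\infty$, and
Lemma~\ref{lem:nec} with $F_i=\{f_i\}$ rules out such a PDB.
\end{proof}

\subsection{Extension to Block-Independent-Disjoint Databases}\label{sec:bid}

Blocks of mutually exclusive facts need no new construction: we can first decide
which blocks occur and then pick a fact from each.

\begin{definition}[{\cite[Definition~4.11]{GL19}}]
Let $\B$ be a partition of $\Phi$ into measurable sets, called \emph{blocks}. A
PDB is \emph{block-independent-disjoint with blocks $\B$} if
\begin{enumerate}
\item[(1)] $P(\E_G\cap\E_{G'})=0$ for disjoint measurable subsets $G,G'$ of one
  block, and
\item[(2)] $\E_{G_1},\dots,\E_{G_k}$ are independent whenever $G_1,\dots,G_k$
  are measurable subsets of pairwise distinct blocks.
\end{enumerate}
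\end{definition}

\begin{theorem}[{Grohe and Lindner \cite[Theorem~4.15]{GL19}}]\label{thm:bid}
Let $\B$ be a partition of $\Phi$ into measurable sets, and let $p_f\in[0,1]$
satisfy $\sum_{f\in B}p_f\le1$ for all $B\in\B$. The $p_f$ are the fact
probabilities of some block-independent-disjoint PDB with blocks $\B$ if and
only if $\sum_fp_f<\infty$.
\end{theorem}

\begin{proof}
Write $p(G)\coloneqq\sum_{f\in G}p_f$, so that $p(\Phi)=\sum_{B\in\B}p(B)$.

Suppose that $p(\Phi)<\infty$. Apply Proposition~\ref{pro:con} to the set $\B$
in place of $\Phi$, with all subsets measurable. This gives a random finite set
of blocks that contains each $B$ independently with probability $p(B)$. From
each selected block $B$, independently pick one fact $f$, with probability
$p_f/p(B)$. Only finitely many discrete choices are made, and blocks with
$p(B)=0$ are never selected. The picked facts form an instance with at most one
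fact per block, so (1) holds. For subsets $G_i\subseteq B_i$ of distinct blocks
$B_1,\dots,B_k$ we have
\[
  P\Big(\bigcap_{i=1}^k\E_{G_i}\Big)
  =\prod_{i=1}^kp(B_i)\cdot\prod_{i=1}^k\frac{p(G_i)}{p(B_i)}
  =\prod_{i=1}^kp(G_i)\,.
\]
(If some $p(B_i)$ is $0$, omit the middle expression; both outer ones vanish.)
The case $k=1$ gives $P(\E_G)=p(G)$ for subsets $G$ of a block, and in
particular $P(\E_f)=p_f$. The general case then gives (2).

Conversely, suppose that such a PDB exists and $p(\Phi)=\infty$. As $p(B)\le1$
for all blocks, there are distinct blocks $B_1,B_2,\dots$ with
$\sum_ip(B_i)=\infty$. The events $\E_f$ for $f\in B_i$ lie in $\E_{B_i}$ and
have null pairwise intersections by (1), so $P(\E_{B_i})\ge p(B_i)$. The events
$\E_{B_i}$ are independent by (2). This contradicts Lemma~\ref{lem:nec}.
\end{proof}

\section{Conclusions}

We reproved the existence criteria for tuple-independent and
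block-independent-disjoint PDBs with prescribed fact probabilities, using only
sums of non-negative terms and elementary rules of probability. Normalizing
weights takes the place of constructing an infinite product, and the single
identity \eqref{eq:q} takes the place of separate arguments for the marginals,
for the independence of facts, and for the independence of sets of facts.

Like the construction in~\cite{GL19}, ours yields PDBs that are concentrated on
countably many instances, which is all that the two theorems require. Independent
PDBs with continuous distributions are not specified by their fact probabilities;
they are treated in~\cite[Section~5]{GL22}.

\begin{thebibliography}{11}

\bibitem{BNV}
Leonid V. Bogachev, Ruheyan Nuermaimaiti, and Jochen Voss.
\newblock Exact Sampling of Almost Surely Finite Sequences of Independent
Events.
\newblock arXiv:2611.36024, 2026.

\bibitem{FFP}
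Philippe Flajolet, \'Eric Fusy, and Carine Pivoteau.
\newblock Boltzmann Sampling of Unlabelled Structures.
\newblock In \emph{Proceedings of ANALCO 2007}. SIAM, 2007.

\bibitem{Fristedt}
Bert Fristedt.
\newblock The Structure of Random Partitions of Large Integers.
\newblock \emph{Transactions of the American Mathematical Society},
337(2):703--735, 1993.

\bibitem{Golomb}
Solomon W. Golomb.
\newblock A Class of Probability Distributions on the Integers.
\newblock \emph{Journal of Number Theory}, 2(2):189--192, 1970.

\bibitem{GL19}
Martin Grohe and Peter Lindner.
\newblock Probabilistic Databases with an Infinite Open-World Assumption.
\newblock In \emph{Proceedings of PODS 2019}. ACM, 2019.
\newblock Numbering as in arXiv:1807.00607.

\bibitem{GL22}
Martin Grohe and Peter Lindner.
\newblock Independence in Infinite Probabilistic Databases.
\newblock \emph{Journal of the ACM}, 69(5), 2022.
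\newblock Numbering as in arXiv:2011.00096.

\bibitem{LinHu}
Gwo Dong Lin and Chin-Yuan Hu.
\newblock The Riemann Zeta Distribution.
\newblock \emph{Bernoulli}, 7(5):817--828, 2001.

\bibitem{LZL}
Xuyang Liu, Zijian Zhang, and Zhen Li.
\newblock Optimal-Time Independent Subset Sampling over Acyclic Joins.
\newblock arXiv:2611.15675, 2026.

\bibitem{Peyen}
Jean Peyen.
\newblock Oracle-free Boltzmann Sampling for Powersets.
\newblock arXiv:2601.09508, 2026.

\bibitem{Renyi}
Alfr\'ed R\'enyi.
\newblock \emph{Foundations of Probability}.
\newblock Dover, reprint edition, 2007.

\bibitem{Suciu}
Dan Suciu, Dan Olteanu, Christopher R\'e, and Christoph Koch.
\newblock \emph{Probabilistic Databases}.
\newblock Morgan \& Claypool, 2011.

\end{thebibliography}
\end{document}
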